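# IMPOSED DESCENT BEYOND QUADRATIC MODELS: A RIGIDITY THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local minimizer of a nonconvex quadratic program may be worse than a given feasible point. Gould and Robinson observed that one linear inequality, their descent-constraint, rules this out. We ask which other models this inequality protects, for every polytope and every feasible point. We answer the question for models with a hyperbolic point: a noncritical point near which the model is twice continuously differentiable, and at which the Hessian is indefinite on the hyperplane orthogonal to the gradient. A model is protected near such a point if and only if its nearby level sets are pieces of quadrics. It is protected on all of $\mathbb R^n$ only if it is a monotone function of a single quadratic, except possibly inside a double cone when that quadratic has just one negative or just one positive eigenvalue. Every polynomial protected on $\mathbb R^n$ is quasiconvex, quasiconcave, a function of two linear forms, or a monotone polynomial of a quadratic. We also compute the leading term of the worst ascent near a hyperbolic point of a $C^3$ model, and show that, for generic third derivatives, no third-order accurate model is protected there.

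**Key words.** sequential quadratic programming, descent-constraint, nonconvex subproblems, quasiconvexity, quadrics, tensor models

**AMS subject classifications.** 26B25, 53A20, 90C26, 90C30, 90C55

## 1. Introduction

This paper concerns the subproblem

$$
(\mathrm{DP})\qquad \underset{x\in P}{\text{minimize}}\ \ M(x)\quad\text{subject to}\quad \nabla M(z)^T(x-z)\le 0,
$$

where the model $M$ is differentiable on an open convex set $\Omega\subseteq\mathbb R^n$, the set $P\subseteq\Omega$ is convex, and $z\in P$ is a point on which we hope to improve. The explicit inequality is the *descent-constraint* of Gould and Robinson [7, 8, 9]. In their sequential quadratic programming (SQP) method, $z$ is a Cauchy point and $P$ is formed from linearized constraints and a trust region.

They note in [8, section 2.3.1] that, for a smooth quadratic model, no local solution of (DP) is worse than $z$, however indefinite the Hessian may be. The subproblem can therefore be passed to any local solver, including one that neither starts at $z$ nor decreases the model monotonically. They also give a nonsmooth model for which the guarantee fails. This leaves a natural question: for which models does it hold? One would like to use it with conic models [5], tensor models [13], or regularized Taylor models [2]. Since the constraints are not under the control of the algorithm designer, we require the guarantee for all $P$ and $z$.

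**Definition 1.1.** The model $M$ is *protected* on $\Omega$ if, for every polytope $P\subset\Omega$ and every $z\in P$, each local solution $x$ of (DP) satisfies $M(x)\le M(z)$. It is *strongly protected* if this holds for every convex $P\subseteq\Omega$ and every first-order point of (DP), that is, every feasible $x$ with $\nabla M(x)^T(x'-x)\ge0$ for all feasible $x'$.

Two large classes are protected for trivial reasons. If $M$ is pseudoconvex, first-order points are global solutions. If $M$ is pseudoconcave, no feasible point of (DP) is worse than $z$. The case of interest is that of curvature of both signs.

**Definition 1.2.** Let $M$ be $C^2$ near $z$, with $\nabla M(z)\ne0$. The *reduced Hessian* at $z$ is the restriction of $\nabla^2M(z)$ to $\nabla M(z)^\perp$. We call $z$ *hyperbolic* if the reduced Hessian is indefinite.

Hyperbolic points require $n\ge3$. By interlacing, every noncritical point at which the Hessian has two eigenvalues of each sign is hyperbolic. Our results are as follows.

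1. A model is protected near a hyperbolic point exactly when its level sets there lie in quadrics (Theorem 3.4). The quadric may change with the level, so ratios of quadratics qualify.
2. On $\mathbb R^n$ this freedom disappears. One hyperbolic point forces $M=h\circ q$, with $q$ quadratic and $h$ nondecreasing, apart from an explicitly described exception inside a double cone (Theorem 4.2). For real analytic models with a hyperbolic point, protection is equivalent to $M=h\circ q$ with $h'>0$ (Corollary 4.3).
3. A polynomial protected on $\mathbb R^n$ is quasiconvex, quasiconcave, a function of two linear forms, or a nondecreasing polynomial of a quadratic (Theorem 4.4).
4. Within distance $\Delta$ of a hyperbolic point of a $C^3$ model, the worst ascent is $\frac23\kappa\Delta^3+o(\Delta^3)$ for an explicit, generically positive, constant $\kappa$ (Theorem 5.1). This gives an order barrier for protected models (Corollary 5.2).

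We know of no earlier study of this question, but two bodies of work are close to it. The first is generalized convexity. Semidefiniteness of the reduced Hessian is the classical second-order condition for quasiconvexity [1, 4], and generalized convex functions are routinely characterized by their restrictions to lines; see, for example, [10]. Protection leads instead to functions that are quasiconvex on some lines and quasiconcave on all the others. Theorems 4.2 and 4.4 are proved for this wider class, and the former needs only continuity away from the hyperbolic point.

The second is the geometry of surfaces of order two. Marchaud [11] showed, roughly speaking, that a surface in real projective three-space met at most twice by each line not contained in it is convex or a ruled quadric. Related characterizations are Buekenhout's theorem on quadratic sets [3] and the Maschke–Pick–Berwald theorem [12]. Proposition 3.3 is a version of this classical principle, and we do not claim the principle as new. We prove it because we need a local statement in any dimension, with two derivatives and possibly singular curvature. The classical results concern one hypersurface. The further step in section 4 is that one quadric level set of an everywhere defined model determines the others.

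Section 2 gives a necessary condition and a sufficient condition for protection. Sections 3 and 4 contain the local and global theorems. Section 5 measures the failure of protection and gives a remedy, and section 6 concludes.

**General notation and consequences.** Norms are Euclidean. A *chord* of an open convex set is its intersection with a line. A *quadratic* is a polynomial of degree at most two, and a *quadric* is the zero set of a nonzero quadratic. The *polar form* of a quadratic $q$ is

$$
\hat q(x,x')=q(x)+\tfrac12\nabla q(x)^T(x'-x).
\tag{1.1}
$$

It is symmetric in $x$ and $x'$, and its gradient with respect to $x$ is $\frac12\nabla q(x')$. For a symmetric matrix $A$ we write $A[d]=d^TAd$, and call $d$ *positive*, *negative*, or *null* according to the sign of $A[d]$. We use the following standard facts.

**Lemma 1.3.** *Let $A$ be indefinite and let $a$ be positive.*

(i) *Every null vector is a limit of positive vectors and of negative vectors.*

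(ii) *The null vectors $p$ with $p^TAa\ne0$ are dense among all null vectors, and they span the space.*

(iii) *Finitely many of these vectors may be chosen so that every quadratic form vanishing at them is a multiple of $A$.*

*Proof.* For null $p$ we have $A[p+\epsilon e]=2\epsilon p^TAe+\epsilon^2A[e]$. If $A[e]\ne0$, this has the sign of $A[e]$ for a suitable sign of $\epsilon$, which proves (i).

Let $p$ be null with $p^TAa=0$. There is a negative $e$ with $e^TAa=0$, so $p$ is a limit of negative vectors $p'$ with $p'^TAa=0$. The vectors $p'+(-A[p']/A[a])^{1/2}a$ are null, tend to $p$, and are not $A$-orthogonal to $a$. This proves density.

For any negative $e$, the polynomial $\tau\mapsto A[e+\tau a]$ has two distinct real roots. Thus $e$ lies in the span of the null vectors. Also, if a form $B$ vanishes at all null vectors, then $B[e+\tau a]$ has the same roots, so $B[e]=(B[a]/A[a])A[e]$. The negative vectors form an open set, so the null vectors span and $B$ is a multiple of $A$. Density and finite dimensionality now give (ii) and (iii). ∎

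## 2. Conditions for protection

### 2.1. A necessary condition

We call a continuous function on $\Omega$ *unimodal* if on each chord it is quasiconvex or quasiconcave, the choice depending on the chord. Such a function cannot alternate strictly in sign at four collinear points.

**Lemma 2.1.** *A protected model is unimodal.*

*Proof.* Let $\psi$ be the restriction of $M$ to a chord, and suppose that $\psi$ is not quasiconvex. Then, on some interval $[r_1,r_2]$, it has a maximizer $\beta$ with $\psi(\beta)>\max\{\psi(r_1),\psi(r_2)\}$.

We claim that no $\alpha$ satisfies $\psi'(\alpha)=0$ and $\psi(\alpha)<\psi(\beta)$. Otherwise, by symmetry, assume $\alpha<\beta$. Choose $c$ with $\max\{\psi(\alpha),\psi(r_2)\}<c<\psi(\beta)$, and let $\gamma$ be the first point after $\beta$ at which $\psi=c$. Take $P$ to be the segment $[\alpha,\gamma]$ and $z$ its endpoint $\alpha$. The descent-constraint holds throughout $P$, and $\gamma$ is a local solution with $\psi(\gamma)>\psi(\alpha)$. This contradicts protection.

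By Rolle's theorem, $\psi$ is therefore strictly monotone on each component of $\{\psi<\psi(\beta)\}$, and no component has both endpoints inside the chord. There are thus exactly two components, containing $r_1$ and $r_2$. The function increases on the first, equals $\psi(\beta)$ between them, and decreases on the second. Hence it is quasiconcave. ∎

### 2.2. A sufficient condition

Since $z$ is feasible for (DP), every first-order point $x$ satisfies

$$
\nabla M(z)^T(x-z)\le0\quad\text{and}\quad \nabla M(x)^T(x-z)\le0.
\tag{2.1}
$$

If also $M(x)>M(z)$, then the minimum and maximum of $M$ on $[z,x]$ are distinct critical values of the restriction to that line. So a model with at most one critical value on each chord is strongly protected. The next result supplies many examples.

**Lemma 2.2.** *Let $q_t$ be quadratics whose coefficients are continuously differentiable in $t$ on an open interval $I$. Suppose that $M:\Omega\to I$ is differentiable and that*

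$$
q_{M(x)}(x)=0\quad\text{and}\quad \partial_t\hat q_t(x,x')<0\qquad\text{for all }x,x'\in\Omega,\ t\in I.
$$

*Then $M$ is strongly protected on $\Omega$.*

*Proof.* Differentiating the identity shows that $\nabla q_t(x)$, at $t=M(x)$, is a positive multiple of $\nabla M(x)$. By (1.1) and symmetry, (2.1) becomes

$$
\hat q_{M(z)}(z,x)\le0\le\hat q_{M(x)}(z,x).
$$

Since $\hat q_t(z,x)$ is strictly decreasing in $t$, we obtain $M(x)\le M(z)$. ∎

Functions defined implicitly in this way are known in eigenvalue theory as Rayleigh functionals [6]. Taking $q_t=a-tb$ shows that a ratio $a/b$ of quadratics is strongly protected wherever $\hat b>0$ on $\Omega\times\Omega$. Examples are Davidon's conic models, with $b=(1+c^Tx)^2$, on the half-space $1+c^Tx>0$; the quotient $A[x]/\|x\|^2$ on the positive orthant; and $a(x)/(1+\|x\|^2)$ on the open unit ball.

## 3. Local structure

We now show that near a hyperbolic point Lemma 2.2 accounts for every protected model.

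### 3.1. The level set as a graph

Let $M$ be $C^2$ near a point $z$ with $\nabla M(z)\ne0$. After a rigid motion and the subtraction of a constant, we may assume that $z=0$, that $M(0)=0$, and that $\nabla M(0)$ points along the last coordinate axis. Write points as $(s,y)\in\mathbb R^{n-1}\times\mathbb R$. The implicit function theorem gives a ball $D$ centered at $0$, a number $\delta>0$, and $u\in C^2(D)$ such that

$$
\operatorname{sign}M(s,y)=\operatorname{sign}\bigl(y-u(s)\bigr)\quad\text{on }D\times(-\delta,\delta)\subseteq\Omega,
\tag{3.1}
$$

with $u(0)=0$ and $\nabla u(0)=0$. We shrink $D$ so that all tangent planes to the graph stay within $|y|<\delta/2$ over $D$. Put $G_s=\nabla^2u(s)$. The point $(s,u(s))$ is hyperbolic exactly when $G_s$ is indefinite.

**Lemma 3.1.** *Suppose that $M$ is unimodal. Then the following hold:*

(i) *$u$ is convex or concave on each chord of $D$;*

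(ii) *if $G_s$ is indefinite and $G_s[d]=0$, then $u$ is affine on the chord through $s$ with direction $d$;*

(iii) *if no $G_s$ is indefinite, then $u$ is convex or concave on $D$.*

*Proof.* Suppose that a restriction $\psi$ of $u$ has $\psi''(\alpha)>0>\psi''(\beta)$. Orient the chord so that $\alpha<\beta$. Then $\psi'$ attains its maximum over $[\alpha,\beta]$ at an interior point $\gamma$. The difference between $\psi$ and its tangent at $\gamma$ is positive at $\alpha$ and negative at $\beta$. Reduce the slope of the tangent slightly, keeping its value at $\gamma$. The difference now has signs $+,-,+,-$ at $\alpha$, just before $\gamma$, just after $\gamma$, and at $\beta$. By (3.1), $M$ alternates in sign at four collinear points, which is impossible. This proves (i).

In (ii), Lemma 1.3(i) and part (i) show that the chord is a limit of chords on which $u$ is convex, and also of chords on which it is concave.

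If (iii) fails, there are points $s$ and $s'$ near which the Hessian is nonzero and, respectively, positive and negative semidefinite. Move $s'$ slightly so that $G_s[s'-s]>0$. Then move $s$ slightly, preserving this inequality, so that $G_{s'}[s'-s]<0$. This contradicts (i). ∎

Part (iii) says that, away from hyperbolic points, the noncritical level sets of a protected $C^2$ model are locally convex surfaces. No algebraic structure can be expected there, since all convex models are protected.

### 3.2. Propagation of signs

The next lemma extends agreement with a quadric along its tangent hyperplanes. It uses no derivatives of $M$.

**Lemma 3.2.** *Let $M$ be unimodal on $\Omega$, let $q$ be a quadratic, and let $O$ be the interior of $\{x\in\Omega:\operatorname{sign}M(x)=\operatorname{sign}q(x)\}$. Suppose that*

$$
p\in O,\quad q(p)=0,\quad\nabla q(p)\ne0,\quad w\in\Omega,\quad\hat q(p,w)=0.
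$$

*If either $q(w)\ne0$, or $\nabla q(p)$ and $\nabla q(w)$ are linearly independent, then $w\in O$.*

*Proof.* Case 1. $q(w)\ne0$. We may assume $q(w)>0$. We have $q(p+\tau(w-p))=\tau^2q(w)$. Fix $\tau\in(0,1)$ so small that $p\pm\tau(w-p)\in O$. For all $p'$ near $p$ and $w'$ near $w$, the points $p'\pm\tau(w'-p')$ lie in $O$ and have $q>0$. Fix such a $p'\in O$ with $q(p')<0$.

On the chord through $p'$ and $w'$ the function $M$ takes signs $+,-,+$, so it is quasiconvex. Therefore

$$
0<M\bigl(p'+\tau(w'-p')\bigr)\le\max\{M(p'),M(w')\}.
$$

Since $M(p')<0$, we get $M(w')>0$ for all $w'$ near $w$. Hence $w\in O$.

Case 2. $q(w)=0$ and the gradients are independent. By the implicit function theorem, for each $w'$ near $w$ the equations $q(p')=\hat q(p',w')=0$ have a solution $p'$ near $p$. Case 1 gives $w'\in O$ whenever $q(w')\ne0$. Each remaining $w'$ near $w$ is a limit of such points with either sign of $q$, so $M(w')=0$. Again $w\in O$. ∎

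### 3.3. The local characterization

To identify a level set, we apply the projective change of variables that sends one of its tangent hyperplanes to infinity.

**Proposition 3.3.** *Let $z$ be a hyperbolic point of a unimodal function $M$. Then there is a quadratic $q$ with $\nabla q(z)\ne0$ such that $M-M(z)$ and $q$ have the same sign near $z$. Their reduced Hessians at $z$ are nonzero multiples of each other.*

*Proof.* Use the coordinates of section 3.1, write $G=G_0$, and shrink $D$ so that every $G_s$ is indefinite. Choose $a$ with $G[a]>0$, and choose null vectors $p_1,\dots,p_r$ as in Lemma 1.3(iii). Since $p_j^TGa\ne0$, we may rescale them so that $G[p_j-a]<0$. By Lemma 3.1(ii), $u$ vanishes on the chord through $0$ with direction $p_j$.

Fix $\epsilon>0$ so small that $\bar s=\epsilon a$ and all the $\epsilon p_j$ lie in $D$, and that at $s=\bar s$

$$
u(s)>0,\qquad s^T\nabla u(s)\ne u(s),\qquad G_s[s]>0,\qquad G_s[\epsilon p_j-s]<0\quad(1\le j\le r).
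\tag{3.2}
$$

This is possible because $G_s$ is continuous, $u(\epsilon a)\sim\frac12\epsilon^2G[a]$, and $\epsilon a^T\nabla u(\epsilon a)\sim\epsilon^2G[a]$. The conditions persist on a neighborhood $W$ of $\bar s$.

The map $s\mapsto\xi=s/u(s)$ has Jacobian $(I-s\nabla u^T/u)/u$, which is nonsingular by (3.2). After shrinking $W$, it is a $C^2$ diffeomorphism onto an open box in a basis that diagonalizes $G$. Define $v(\xi)=1/u(s)$ on this box.

Let $s\in W$ and fix $j$. By (3.2) and the intermediate value theorem, $G_s[\mu p_j-s]=0$ for some $\mu\in(0,\epsilon)$. Lemma 3.1(ii) and $u(\mu p_j)=0$ give

$$
u\bigl(\mu p_j+\theta(s-\mu p_j)\bigr)=\theta u(s)\quad\text{for }\theta\text{ near }1.
\tag{3.3}
$$

With $\omega=1/(\theta u(s))$, this reads

$$
v\left(\frac{s-\mu p_j}{u(s)}+\omega\mu p_j\right)=\omega.
$$

Thus $\nabla^2v(\xi)[p_j]=0$ for every $j$, and so $\nabla^2v(\xi)=\lambda(\xi)G$.

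In the chosen basis all mixed second derivatives of $v$ vanish, so $v$ is a sum of functions of one coordinate each. Since $G$ has two nonzero diagonal entries, $\lambda$ is a function of either corresponding coordinate alone, and is therefore constant. Hence $v(\xi)=\frac12\lambda G[\xi]+\ell^T\xi+\gamma$. Multiplying by $u(s)^2$ shows that

$$
q(s,y)=y-\tfrac12\lambda G[s]-y\,\ell^Ts-\gamma y^2
\tag{3.4}
$$

vanishes on the graph of $u$ over $W$. We have $\lambda\ne0$: otherwise $\ell^Ts+\gamma u(s)=1$ on $W$, which is impossible because $G_s\ne0$.

It remains to return to the origin. Let $\mu$ correspond to $s=\bar s$ and $j=1$, and put

$$
w_0=(0,0),\qquad w_1=(\mu p_1,0),\qquad w_2=(\bar s,u(\bar s)).
$$

All three are zeros of $q$. Since $\hat q(w_0,(s,y))=y/2$, we have $\hat q(w_0,w_1)=0$ and $\hat q(w_0,w_2)\ne0$. By (3.3), $q$ vanishes on a segment of the line through $w_1$ and $w_2$, hence on that whole line, and so $\hat q(w_1,w_2)=0$. Consequently,

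$$
\nabla q(w_1)^T(w_0-w_2)=0\ne\nabla q(w_2)^T(w_0-w_2).
$$

The $s$-component of $\nabla q(w_1)$ is $-\lambda\mu Gp_1\ne0$. So $\nabla q(w_1)$ is linearly independent both of $\nabla q(w_2)$ and of $\nabla q(w_0)=(0,1)$.

Near $w_2$, the zero sets of $M$ and $q$ are nonsingular hypersurfaces, and the first is contained in the second. They therefore coincide. After replacing $q$ by $-q$ if necessary, $w_2\in O$ in the notation of Lemma 3.2. That lemma gives $w_1\in O$, and then $w_0\in O$. The assertion about reduced Hessians follows from (3.4). ∎

**Theorem 3.4.** *Let $z$ be a hyperbolic point of $M$. The following are equivalent:*

(i) *$M$ is strongly protected on some convex neighborhood of $z$;*

(ii) *$M$ is protected on some convex neighborhood of $z$;*

(iii) *$M$ is unimodal on some convex neighborhood of $z$;*

(iv) *within some neighborhood of $z$, each level set of $M$ is contained in a quadric.*

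*Proof.* Clearly (i) implies (ii), and (ii) implies (iii) by Lemma 2.1. Normalize as in section 3.1. There are arbitrarily small neighborhoods of $z$, consisting of hyperbolic points, in which the level sets $\{M=t\}$ are graphs $y=u_t(s)$ over one ball $D$. Here $u_t(s)$ is $C^2$ in $(t,s)$.

Assume (iii). Proposition 3.3 applies at each point of each graph, so every $u_t$ is real analytic on $D$. A quadratic that vanishes on an open piece of its graph therefore vanishes on all of it. This is (iv).

Assume (iv). Any quadratic $q$ vanishing on the graph of $u_0$ has $q(0)=0$ and $\nabla_sq(0)=0$. If also $\partial_yq(0)=0$, then $q=B[s]+y\beta^Ts+\gamma y^2$. Substituting $y=\frac12G_0[s]+o(\|s\|^2)$ gives successively $B=0$, $\beta=0$, and $\gamma=0$. So the quadratics vanishing on this graph form a one-dimensional space, on which $q\mapsto\partial_yq(0)$ is nonzero.

Let $\nu$ be the dimension of the space of all quadratics. We can now choose $s_1,\dots,s_{\nu-1}\in D$ so that the linear system

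$$
q\bigl(s_i,u_t(s_i)\bigr)=0\quad(1\le i<\nu),\qquad\partial_yq(0)=1
$$

is nonsingular at $t=0$. For small $t$ it has a unique solution $q_t$, which is $C^2$ in $t$. The nonzero quadratic that vanishes on the graph of $u_t$ must be a multiple of $q_t$. Hence $q_{M(x)}(x)=0$ near $z$.

Differentiation with respect to $y$ gives $\partial_tq_t(z)=-1/\partial_yM(z)<0$ at $t=0$. By continuity, $\partial_t\hat q_t(x,x')<0$ for $x,x'$ near $z$ and small $t$. Lemma 2.2 yields (i). ∎

## 4. Global rigidity

In Theorem 3.4, different levels may lie in quadrics of different shapes. When $\Omega=\mathbb R^n$, a single level controls the behavior of $M$ along its null directions everywhere.

**Lemma 4.1.** *Let $M$ be unimodal on $\mathbb R^n$ with a hyperbolic point $z$. Let $q$ be given by Proposition 3.3, and put $A=\nabla^2q$.*

(i) *If $A[d]=0$, $Ad\ne0$, and $d^T\nabla q(x)\ge0$, then $\tau\mapsto M(x+\tau d)$ is nondecreasing on $\mathbb R$.*

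(ii) *If $x$ is any hyperbolic point of $q$, then $M$ is constant on a neighborhood of $x$ in $\{q=q(x)\}$.*

*Proof.* Assume $M(z)=0$, and define $O$ as in Lemma 3.2. Apply Lemma 1.3(ii) to the reduced Hessian of $q$ at $z$. This gives a null vector $d_0\perp\nabla q(z)$ such that $Ad_0$ and $\nabla q(z)$ are independent. Then $q$ vanishes on the line $z+\tau d_0$, and $\nabla q(z+\tau d_0)=\nabla q(z)+\tau Ad_0$. By Lemma 3.2, the whole line lies in $O$.

Let $\Pi$ be the hyperplane $\{w:d_0^T\nabla q(w)=0\}$. For $w\notin\Pi$, the affine function $\tau\mapsto\hat q(z+\tau d_0,w)$ has nonzero slope, and thus a zero. Another application of Lemma 3.2 gives

$$
\operatorname{sign}M(w)=\operatorname{sign}q(w)\quad\text{whenever }w\notin\Pi\text{ and }q(w)\ne0.
\tag{4.1}
$$

By continuity, it suffices to prove (i) when $x\notin\Pi$ and $d^T\nabla q(x)>0$. Take positive vectors $d_k\to d$. On the line $x+\tau d_k$, the quadratic $q$ is strictly convex, and its minimum value tends to $-\infty$ with $k$. For large $k$ it therefore has signs $+,-,+$ on three successive intervals. The line meets $\Pi$ at most once, so by (4.1) $M$ also takes these signs, and is quasiconvex on the line.

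In the limit, $M$ is quasiconvex on $x+\tau d$. Using negative vectors $d_k$ shows that it is quasiconcave there as well. It is thus monotone, and (4.1) shows that it is nondecreasing. This proves (i).

For (ii), Lemma 1.3(ii) provides a basis $d_1,\dots,d_{n-1}$ of $\nabla q(x)^\perp$ consisting of null vectors with $Ad_i$ independent of $\nabla q(x)$. The implicit function theorem extends them to smooth vector fields $X_i$ near $x$ with

$$
A[X_i]=0,\qquad AX_i\ne0,\qquad X_i^T\nabla q=0.
$$

Each move $x'\mapsto x'+\tau_iX_i(x')$ preserves $q$. It also preserves $M$, by (i) applied to $\pm X_i(x')$. Perform these $n-1$ moves in succession, starting from $x$. The derivative of the endpoint with respect to $(\tau_1,\dots,\tau_{n-1})$ at zero has columns $d_1,\dots,d_{n-1}$. The endpoints therefore cover a neighborhood of $x$ in the level set. ∎

We can now classify the unimodal functions on $\mathbb R^n$ that have a hyperbolic point. Recall that if $A$ has exactly one negative eigenvalue, its negative vectors form two disjoint open convex cones $C$ and $-C$, and $e^TAe'\le0$ for all $e,e'\in\overline C$.

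**Theorem 4.2.** *Let $M:\mathbb R^n\to\mathbb R$ be continuous and have a hyperbolic point $z$. Then $M$ is unimodal if and only if at least one of the following holds, with $h$ continuous and nondecreasing.*

(a) *$M=h\circ q$ on $\mathbb R^n$ for a quadratic $q$.*

(b) *After possibly replacing $M$ by $-M$, there is a quadratic $q(x)=\frac12A[x-w]$, where $A$ has exactly one negative and at least two positive eigenvalues, such that $M=h\circ q$ on $\{q\ge0\}$. Moreover, $M$ is quasiconvex on each of the two remaining cones $w\pm C$, and*

$$
M\bigl(w\pm(e+e')\bigr)\le M(w\pm e)\quad\text{for all }e,e'\in C.
\tag{4.2}
$$

*If $M$ is unimodal, then* (a) *holds whenever $M$ is real analytic or the reduced Hessian at $z$ has at least two eigenvalues of each sign.*

*Proof.* Suppose that $M$ is unimodal, and take $q$ and $A$ from Lemma 4.1. Let $r_+\ge1$ and $r_-\ge1$ count the positive and negative eigenvalues of $A$. Choose a null $d$ with $Ad\ne0$, and a line with direction $d$ on which $q$ is strictly increasing. Parametrize it affinely as $x(t)$, with $q(x(t))=t$, and set

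$$
h(t)=M(x(t)).
\tag{4.3}
$$

This function is continuous and nondecreasing by Lemma 4.1(i). By Lemma 4.1(ii), $M=h\circ q$ on every connected level set of $q$ all of whose points are hyperbolic.

*Case 1. $q$ has no critical point.* There is then a vector $k\in\ker A$ along which $q$ has constant nonzero slope. Each level set is a graph over a hyperplane, so it is connected. Each tangent space is complementary to $k$, so the reduced Hessian has $r_+$ positive and $r_-$ negative eigenvalues. Thus (a) holds.

*Case 2. $q$ has a critical point $w$.* After shifting $q$ and the argument of $h$, we have $q(x)=\frac12A[x-w]$. A positive level set is homeomorphic to $S^{r_+-1}\times\mathbb R^{n-r_+}$, and the reduced Hessians on it have $r_+-1$ positive and $r_-$ negative eigenvalues. If $r_+\ge2$, it follows that $M=h\circ q$ on $\{q>0\}$, and by continuity on $\{q\ge0\}$. Likewise, if $r_-\ge2$, the identity holds on $\{q\le0\}$. So (a) holds when $r_+,r_-\ge2$.

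Otherwise, changing the signs of $M$ and $q$ if necessary, we have $r_-=1$. The reduced Hessian of $q$ is then positive semidefinite at every noncritical point with $q\le0$. Since $z$ is hyperbolic, $q(z)>0$ and $r_+\ge2$. Thus $M=h\circ q$ on $\{q\ge0\}$.

To prove (4.2), let $e'\in C$ and let $a$ be positive. The polynomial $A[e'+\tau a]$ has simple roots of opposite signs. Hence $e'$ is a sum of two null vectors $d\in\overline C$ with $Ad\ne0$. For each of them, $d^T\nabla q\le0$ on $w+C$. Two applications of Lemma 4.1(i) give (4.2) on $w+C$, and the other cone is symmetric. In particular, $M\le M(w)=h(0)$ on both cones.

Since $M$ is not constant near $z$, we have $h(t)>h(0)$ for large $t$. So $M$ is not quasiconcave, and must be quasiconvex, on any line with positive direction that meets one of the cones. Within either cone, $M$ is monotone in negative directions by (4.2). Null directions follow by taking limits. This establishes (b).

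If $M$ is analytic, so is $h$ by (4.3), and the identity $M=h\circ q$ extends from an open set to $\mathbb R^n$. If the reduced Hessian at $z$ has two eigenvalues of each sign, then $r_+,r_-\ge2$. In both situations (a) holds.

Conversely, (a) clearly implies unimodality. Assume (b). On a line with positive direction, $\{q<0\}$ is empty or is a bounded interval within one cone. In the first case $M=h\circ q$ is quasiconvex on the line. In the second, $M$ is nonincreasing before the interval, quasiconvex on it with equal end values, and nondecreasing after it, so it is again quasiconvex. Lines with null direction are limits of these. A line with direction in $C$ passes through $w-C$, $\{q\ge0\}$, and $w+C$ in turn. There $M$ is, respectively, nondecreasing, quasiconcave with equal end values, and nonincreasing. So it is quasiconcave on the line. ∎

Alternative (b) is needed even for smooth protected models. For $q$ as in (b), let $M=q-q^4$ on $w-C$ and $M=q$ elsewhere. This $C^3$ function is not a function of $q$. Its gradient is everywhere a positive multiple of $\nabla q$, so it has at most one critical value on each line and is strongly protected.

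**Corollary 4.3.** *Let $M:\mathbb R^n\to\mathbb R$ be differentiable and have a hyperbolic point $z$. Suppose that $M$ is real analytic, or that its reduced Hessian at $z$ has at least two eigenvalues of each sign. Then $M$ is protected on $\mathbb R^n$ if and only if $M=h\circ q$, where $q$ is quadratic and $h'>0$ everywhere. In that case $M$ is strongly protected.*

*Proof.* If $h'>0$, then (DP) has the same feasible and first-order points for $M$ as for $q$, and $q$ is strongly protected by Lemma 2.2.

Conversely, Lemma 2.1 and Theorem 4.2 give $M=h\circ q$, with $h$ nondecreasing and, by (4.3), differentiable. Suppose that $h'(t)=0$.

If $h(t_1)>h(t)$ for some $t_1>t$, impose the descent-constraint at $x(t)$, where it is vacuous. Perturb the direction of the line in (4.3) to a nearby negative direction. Along the resulting ray, $q$ rises above $t_1$ and returns to $t_1$ at a point $x$. This point is a local minimizer of $M$ on $[x(t),x]$, and is worse than $x(t)$.

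Otherwise $h$ is constant on $[t,\infty)$. Since $h'(q(z))>0$, we have $M(z)<h(t)$. Take a positive $d\perp\nabla q(z)$. For large $\tau$, the model equals $h(t)$ near $z+\tau d$. That point is a local solution of (DP) on $[z,z+\tau d]$, and is worse than $z$. Both cases contradict protection. ∎

For polynomials we can dispense with the assumption of a hyperbolic point.

**Theorem 4.4.** *Let $M$ be a polynomial that is unimodal on $\mathbb R^n$, as is the case if it is protected there. Then $M$ is quasiconvex, or quasiconcave, or a function of two linear forms, or equal to $h\circ q$ with $q$ quadratic and $h$ a nondecreasing polynomial.*

*Proof.* If $M$ has a hyperbolic point, the last alternative follows from Theorem 4.2 and (4.3). Assume that it has none and is nonconstant. Let $F$ be its homogeneous part of highest degree $k$. Directions with $F(d)\ne0$ are dense, and quasiconvexity and quasiconcavity pass to limits of lines.

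If $k$ is odd, unimodality makes $M$ monotone on every line with $F(d)\ne0$, so $M$ is quasiconvex. If $k$ is even, $M$ is quasiconvex on lines with $F(d)>0$ and quasiconcave on lines with $F(d)<0$. It remains to treat even $k$ when $F(d_+)>0>F(d_-)$ for some $d_\pm$.

For noncritical $x$, let $T_x=\nabla M(x)^\perp$. We claim that $F$ does not change sign on $T_x$. If it did, the reduced Hessian would be nonnegative on one nonempty open subset of $T_x$ and nonpositive on another. Being semidefinite, it would vanish. The same would hold at all nearby points, so the nearby level sets would be pieces of hyperplanes. The polynomial $M$ would be constant on each entire hyperplane, and hyperplanes with different values would be parallel. Hence $M$ would depend on one linear form, and $F$, having even degree, could not change sign. This proves the claim.

For each $\beta$, let $x_\beta$ minimize $M$ on the line $\beta d_-+\mathbb Rd_+$. Then $M(x_\beta)\le M(\beta d_-)\to-\infty$ as $\beta\to\infty$. A polynomial has finitely many critical values, so some $x_\beta$ is noncritical. Its tangent space $T_+$ contains $d_+$. By the claim, $F$ is nonnegative and not identically zero on $T_+$.

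If $F\le0$ on $T_x$, then $T_x\cap T_+$ is a hyperplane of $T_+$ on which $F$ vanishes. There are finitely many such hyperplanes, so these gradients $\nabla M(x)$ lie in finitely many two-dimensional subspaces. The symmetric argument treats the points with $F\ge0$ on $T_x$.

Thus the polynomial map $\nabla M$ takes all its values in a finite union of two-dimensional subspaces. Since $\mathbb R^n$ is not a finite union of proper algebraic subsets, it takes them in one such subspace. So $M$ is a function of two linear forms. ∎

The third alternative cannot be omitted. The critical points of $x_1^4-x_2^4$ along a direction $d$ satisfy the linear equation $d_1^{1/3}x_1=d_2^{1/3}x_2$. Each line therefore carries at most one critical value, and this quartic is strongly protected.

## 5. The size of the ascent

We next measure how badly an unprotected model can fail in a small trust region. Let $M$ be $C^3$ near a hyperbolic point $z_0$, with first three derivatives $g$, $H$, and $T$ there. Define

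$$
\kappa=\max\{T(d,d,d):\ \|d\|=1,\ g^Td=0,\ H[d]=0\}.
\tag{5.1}
$$

The feasible set in (5.1) is nonempty and symmetric. Hence $\kappa\ge0$, with equality only for $T$ in a proper linear subspace determined by $g$ and $H$.

Let $E(\Delta)$ be the supremum of $M(x)-M(z)$ over all polytopes $P$ in the closed ball of radius $\Delta$ about $z_0$, all $z\in P$, and all local solutions $x$ of (DP). We shall use the error formula for the trapezoidal rule,

$$
\psi(\ell)-\psi(0)=\frac\ell2\bigl(\psi'(0)+\psi'(\ell)\bigr)-\frac12\int_0^\ell\tau(\ell-\tau)\psi'''(\tau)\,d\tau.
\tag{5.2}
$$

**Theorem 5.1.** *Under these assumptions, $E(\Delta)=\frac23\kappa\Delta^3+o(\Delta^3)$ as $\Delta\to0$.*

*Proof.* Suppose that a local solution $x=z+\ell d$, with $\|d\|=1$ and $0<\ell\le2\Delta$, has $M(x)>M(z)$. Put $\psi(\tau)=M(z+\tau d)$. By (2.1), $\psi'$ is nonpositive at both ends of $[0,\ell]$, and it is positive somewhere between them. So both $\psi'$ and $\psi''$ have zeros in this interval, which gives $g^Td=O(\Delta)$ and $H[d]=O(\Delta)$.

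By compactness, $-\psi'''\le\kappa+o(1)$, uniformly over all such segments. Formula (5.2) yields

$$
M(x)-M(z)\le\frac{(2\Delta)^3}{12}\bigl(\kappa+o(1)\bigr).
$$

Since $E\ge0$, this settles the case $\kappa=0$.

Let $\kappa>0$. By Lemma 1.3(ii), there is a vector $d$ feasible in (5.1), with $Hd$ and $g$ independent, such that $\kappa'=-T(d,d,d)$ is positive and as close to $\kappa$ as we wish. For fixed $\theta>0$, the implicit function theorem gives vectors $d_\Delta\to d$ with

$$
g^Td_\Delta=\tfrac12\kappa'\theta^2\Delta^2,\qquad H[d_\Delta]=0.
\tag{5.3}
$$

For $\psi(\tau)=M(z_0+\tau d_\Delta)$ we then have, uniformly for $|\tau|\le\Delta$,

$$
\psi'(\tau)=\tfrac12\kappa'(\theta^2\Delta^2-\tau^2)+o(\Delta^2).
$$

Take $\theta<\eta<1$, and set $z=z_0-\eta\Delta d_\Delta$, $x=z_0+\eta\Delta d_\Delta$, and $P=[z,x]$. For small $\Delta$, this segment lies in the ball and $\psi'<0$ at both of its ends. So all of $P$ satisfies the descent-constraint, and $x$ is a strict local solution. Integration gives

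$$
M(x)-M(z)=\kappa'\bigl(\theta^2\eta-\tfrac13\eta^3\bigr)\Delta^3+o(\Delta^3).
$$

Letting $\theta,\eta\to1$ and $\kappa'\to\kappa$ completes the proof. ∎

The same construction limits the accuracy of protected models, whatever their functional form.

**Corollary 5.2.** *Let $f$ be $C^3$ near a hyperbolic point $z_0$, and suppose that the constant* (5.1) *formed from its derivatives is positive. Then no differentiable model satisfying $M(z_0+s)=f(z_0+s)+o(\|s\|^3)$ is protected on any neighborhood of $z_0$.*

*Proof.* Construct $d_\Delta$ for $f$ as in (5.3), with $\theta=1$. For fixed $\tau$,

$$
M(z_0+\tau\Delta d_\Delta)-f(z_0)=\kappa'\Delta^3\bigl(\tfrac12\tau-\tfrac16\tau^3\bigr)+o(\Delta^3).
$$

For small $\Delta$, the signs at $\tau=-2,-1,1,2$ alternate. So $M$ is not unimodal, and Lemma 2.1 applies. ∎

Outside the protected classes, the constraint itself must change. An elementary modification suffices.

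**Proposition 5.3.** *Let $\nabla^2M$ be Lipschitz continuous on $\Omega$ with constant $L$, let $r:\Omega\to\mathbb R$ be convex, and let $z$ belong to a convex set $P\subseteq\Omega$. Every local minimizer $x$ of $M+r$ on $P$, subject to the convex constraint*

$$
\nabla M(z)^T(x-z)+r(x)-r(z)+\tfrac L6\|x-z\|^3\le0,
\tag{5.4}
$$

*satisfies $M(x)+r(x)\le M(z)+r(z)$.*

*Proof.* The segment from $x$ to $z$ is feasible. Local optimality and convexity of $r$ give $\nabla M(x)^T(x-z)+r(x)-r(z)\le0$. Average this inequality with (5.4), and apply (5.2), whose remainder is at most $\frac L{12}\|x-z\|^3$ in magnitude. ∎

When $\kappa>0$ and $r=0$, the cubic term in (5.4) cannot be replaced by one that is $o(\|x-z\|^3)$. Indeed, the ascent points in the proof of Theorem 5.1 satisfy $\nabla M(z)^T(x-z)\le-c\Delta^3$ for some $c>0$, so they would remain feasible.

For the model of [8], we have $L=0$ and $r$ is the $\ell_1$ term. Then (5.4) is one linear inequality in the step and the elastic variables, and it excludes the ascent exhibited in [8, section 2.3.1].

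## 6. Conclusions and future work

Near a hyperbolic point, the descent-constraint works precisely for models whose level sets are quadrics. This class contains conic models and ratios of quadratics, but generically it contains no third-order accurate model. On the whole space, a protected model with a hyperbolic point is a monotone function of one quadratic, apart from the double cone of Theorem 4.2.

Two questions remain. For nonpolynomial $C^2$ models without hyperbolic points, we have shown only that noncritical level sets are locally convex, and we have not classified how these surfaces may fit together. We have also not studied an SQP method built on the models of Lemma 2.2 or on the constraint (5.4); its local convergence would need an analysis along the lines of [9].
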